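# On Exact Learning of Almost All Halfspaces in Polynomial Time with the Halving Bound

Claude

*Autonomous unpublished manuscript*

# Abstract

We study exact learning of halfspaces over $\{0,1,\ldots,n-1\}^d$ from equivalence queries. The Halving algorithm asks at most about $d^2\log n$ queries, but it is not efficient. The polynomial time algorithm of Bshouty and Wattad asks on average at most $(1+c)d^2(\log n+\frac12\log d)$ queries, and Wattad asked whether the $\log d$ term can be removed.

We remove it for almost all targets. We give a randomized polynomial time algorithm whose hypotheses are majorities of halfspaces. For all but an $O(d^{-1/4})$ fraction of the halfspaces, and against every teacher, it asks on average at most $(1+o(1))d^2\log n$ queries. Here $d\to\infty$, and the bound is uniform in $n\ge2$. On the remaining targets the algorithm keeps the Bshouty–Wattad bound. For almost all Boolean halfspaces the bound thus drops from about $\frac12d^2\log d$ to $d^2+O(d^{1.9})$.

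The main step is geometric. When $\log n$ is at most a small power of $d$, we show that almost every halfspace has a weakly separating hyperplane with at most $d^{1.9}$ grid points within distance $d^{-4}n^{-d}$ of it.

# 1 Introduction

Let $n,d\ge2$, $X=\{0,\ldots,n-1\}^d$, $m=n^d$ and $D=d+1$. For $x\in X$ write $\tilde x=(1,x)$. A vector $w\in\mathbb R^D$ defines the *halfspace*

$$f_w(x)=\begin{cases}+1&\langle w,\tilde x\rangle\ge0\\-1&\text{otherwise.}\end{cases}$$

The finite class of all these functions on $X$ is $\mathrm{HS}_n^d$. A *fraction of the halfspaces* always refers to the counting measure on this class.

The known polynomial time bounds for this class come from shrinking the volume of a set of weight vectors. They are governed by the smallest margin that a target may have, which can be as small as $d^{-d/2+o(d)}$ already for $n=2$ [H94]. We give a learner that pays only one query for each point that violates a prescribed margin. We then show that almost every target has a margin of about $n^{-d}$ outside a small set of points.

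This section collects the tools and the model. Section 2 reviews earlier work and states the theorem. Section 3 gives the algorithm. Section 4 studies hyperplanes through random grid points, and Section 5 passes from these hyperplanes to halfspaces. Open problems are in Section 6.

## 1.1 Preliminaries

We write $\log$ for the base 2 logarithm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf 1$ for the all-ones vector. The letter $C$ and the $O$-notation stand for absolute constants. We use the following known results.

**Lemma 1.**

1. ([Ta94, LLS01]) *Draw $C(D+\ln(1/\beta))/\epsilon^2$ independent points from a distribution on $\mathbb R^D$. With probability at least $1-\beta$ they form an $\epsilon$-sample: the fraction of them in every open halfspace is within $\epsilon$ of its measure.*
2. ([DFK91, LV06]) *Let $P$ be a polytope given by rational inequalities, with $[-r,r]^D\subseteq P\subseteq[-1,1]^D$. The uniform distribution on $P$ can be sampled within total variation distance $\beta$ in time polynomial in the input length, $\log(1/r)$ and $1/\beta$.*

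**Lemma 2.** ([E66]) *For a real random variable $Z$ and $s>0$,*

$$\sup_t\Pr[|Z-t|\le s]\le Cs\int_0^{1/s}\big|Ee^{2\pi i\theta Z}\big|\,d\theta .$$

A *chamber* of a family of hyperplanes is a connected component of the complement of their union. In an ordered set of vectors, a *broken circuit* is a minimal linearly dependent set with its first element deleted.

**Lemma 3.** (Schläfli; Whitney and Zaslavsky; see [Z75, S07]) *Consider $m$ distinct hyperplanes through the origin of $\mathbb R^\ell$.*

1. *They have at most $2\sum_{j<\ell}\binom{m-1}{j}$ chambers.*
2. *For every ordering of their normals, the number of chambers equals the number of sets of normals that contain no broken circuit.*

## 1.2 Learning Model and Definitions

A teacher holds a target $f\in\mathrm{HS}_n^d$. In each *trial* the learner submits a hypothesis $h$. The teacher answers "Yes" if $h=f$, and otherwise returns a *counterexample* $(x,f(x))$ with $h(x)\ne f(x)$ [A88]. The teacher has unlimited power and may see all past coin tosses of the learner. Expectations are over these coin tosses only. By the standard simulation [A88, L88], our query bounds are also mistake bounds in the online model.

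# 2 Old and New Results

The Halving algorithm [A88, L88] submits the majority of all consistent halfspaces. It receives at most $\log|\mathrm{HS}_n^d|\le d^2\log n+1$ counterexamples, but no efficient implementation is known.

Maass and Turán [MT94] gave the first polynomial time learner, with $O(d^2(\log n+\log d))$ queries. They also proved a worst-case lower bound of $\binom d2\log n$. With the approximate centroids of [BV02], their reduction asks about $1.512\,d^2(\log n+\frac12\log d)$ queries.

Bshouty and Wattad ([BW06], [W06, Theorem 19]) submit a majority of $O(d\log d)$ random consistent weight vectors. For every constant $c>0$ they obtain

$$(1+c)\,d^2\Big(\log n+\frac{\log d}{2}\Big)\tag{2.1}$$

expected queries. To our knowledge this is the best polynomial time bound. Removing its second term is Open Problem 2 of [W06]. We prove the following.

**Theorem 4.** *There is an absolute constant $\alpha>0$ such that the following holds for all $n,d\ge2$ and $\frac1{8d}\le\epsilon\le\frac18$. Algorithm* **SoftHalv** *exactly learns $\mathrm{HS}_n^d$ from majorities of halfspaces in expected time $\mathrm{poly}(d,\log n)$. It draws $O(d/\epsilon^2)$ random weight vectors in each trial.*

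1. *For every target and every teacher, the expected number of queries is at most*
$$(1+O(\epsilon))\,d^2\Big(\log n+\frac{\log d}2\Big)+O(d^{1.9}).$$
2. *There is a set $\mathcal G\subseteq\mathrm{HS}_n^d$, depending only on $n$ and $d$, that contains all but an $O(d^{-1/4})$ fraction of the class. For every target in $\mathcal G$ and every teacher, the expected number of queries is at most*
$$\big(1+O(\epsilon+d^{-\alpha})\big)\,d^2\log n .$$

For constant $\epsilon$ and large $d$, part 1 is (2.1) with $O(d)$ samples per trial. Part 2 is the main result. It attains the Halving bound, including the leading constant, and for fixed $n$ it improves (2.1) by a factor of order $\log d$. For $n=2$ and $\epsilon=1/(8d)$ the proof gives $d^2+O(d^{1.9})$. We do not remove the $\log d$ term in the worst case, and we have not optimized the constants.

The counting measure matters here. A random weight vector selects a function with probability proportional to its volume, so it tends to avoid the targets that are expensive for a volume argument. Theorem 4 gives every function the same weight, however small its volume.

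The proof draws on several earlier ideas.

- The algorithm is that of [BW06], run on a thickened version space. Thickening was used for contextual search by Liu, Paes Leme and Schneider [LPS21].
- Section 4 uses the compressible vectors of Rudelson and Vershynin [RV08], Tikhomirov's thresholds and inversion of randomness [Ti20], and the device of fixing a kernel vector by some of the rows [KKS95].
- Lemma 15 compares two scales in $L^2$. This is Roth's method, also called the high-low method [R72, GSW19, CPZ23].

For square matrices with a fixed entry distribution, sharp singularity and least singular value estimates are known [Ti20, HSW26]. For fixed $n$ they may offer another route to Section 4. We need estimates that are uniform as $n$ grows, and we prove them directly. We also need a lower bound on $|\mathrm{HS}_n^d|$ that is tight up to a constant factor (Lemma 17). For $n=2$ the asymptotic count appears in work of Irmatov [I20] and Xie [X26].

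# 3 Polynomial Time Learning of Halfspaces

In this section we bound the number of queries in terms of a margin that is allowed a few exceptions.

## 3.1 Preliminaries

**Definition 1.** *A halfspace $f$ has* margin $\gamma$ with $T$ exceptions *if there is $w\in[-1,1]^D$ such that $f(x)\langle w,\tilde x\rangle\ge0$ for all $x\in X$, and $|\langle w,\tilde x\rangle|<\gamma$ for at most $T$ points $x\in X$.*

Fix

$$T=d^{1.9},\qquad\gamma_1=d^{-5}n^{-d-1},\qquad\gamma_2=D^{-D/2}\gamma_1 .$$

The next two lemmas are standard.

**Lemma 5.** *Every $f\in\mathrm{HS}_n^d$ has margin $\gamma_2$ with no exceptions.*

**Proof.** The polyhedron $\{w:f(x)\langle w,\tilde x\rangle\ge1\text{ for all }x\in X\}$ is nonempty and contains no line, so it has a vertex $w$. Cramer's rule and Hadamard's inequality give $\|w\|_\infty\le D^{D/2}n^d$. Divide $w$ by this number. □

**Lemma 6.** *Suppose that a linear function maps a convex body $P\subseteq\mathbb R^D$ onto an interval of length $b$. Then the preimage of any interval of length $s$ has at most a $Ds/b$ fraction of the volume of $P$.*

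**Proof.** Normalize the function to have norm 1. If a level set has $(D-1)$-volume $a$, then the two cones that join it to a maximizer and a minimizer have total volume $ab/D$. Hence $a\le D\,\mathrm{Vol}(P)/b$. Now integrate. □

## 3.2 The Algorithm

> Algorithm **SoftHalv**
>
> 1. $S\leftarrow\emptyset$, $U\leftarrow\emptyset$, $\gamma\leftarrow\gamma_1$.
> 2. $P\leftarrow\{w\in[-1,1]^D:\ y\langle w,\tilde x\rangle\ge-\epsilon\gamma/D\text{ for all }(x,y)\in S\}$.
> 3. Draw an odd number $K=\Theta(d/\epsilon^2)$ of nearly uniform points of $P$. Round each coordinate with error at most $\epsilon\gamma/(D^2n)$, obtaining $w_1,\ldots,w_K$.
> 4. Let $h$ agree with the stored labels on $U$, and with the majority of $f_{w_1},\ldots,f_{w_K}$ elsewhere.
> 5. Ask EQ$(h)$. If the answer is "Yes", output $h$. Otherwise add the counterexample $(x,y)$ to $S$.
> 6. If $\max_{w\in P}\langle w,\tilde x\rangle-\min_{w\in P}\langle w,\tilde x\rangle<\gamma$, call $(x,y)$ *thin* and add it to $U$.
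> 7. If $|U|>T$, set $\gamma\leftarrow\gamma_2$. Go to 2.

Figure 3.1: Randomized halving with relaxed constraints.

Each trial takes polynomial time, by Lemma 1 and linear programming. The hypothesis $h$ is itself a majority of polynomially many halfspaces. To see this, put $z=(1,n,\ldots,n^{d-1})$. For $(a,y)\in U$, the two halfspaces $y\,\mathrm{sgn}(\frac12\pm\langle z,x-a\rangle)$ both equal $y$ at $a$ and cancel at every other grid point. Add $K$ copies of each to the vote.

**Lemma 7.** *Let $\gamma_*=\gamma_1$ if the target has margin $\gamma_1$ with $T$ exceptions, and $\gamma_*=\gamma_2$ otherwise. The expected number of queries of* **SoftHalv** *is at most*

$$(1+O(\epsilon))\,D\log\frac{D^2n}{\epsilon\gamma_*}+O(T).$$

**Proof.** The polytope $P$ always contains $0$ and every $w\in[-1,1]^D$ that satisfies $f(x)\langle w,\tilde x\rangle\ge0$ on $X$. So a thin counterexample has $|\langle w,\tilde x\rangle|<\gamma$ for every such $w$. Thin counterexamples are distinct, because $h$ is correct on $U$.

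If the target has margin $\gamma_1$ with $T$ exceptions, it follows that $\gamma$ never changes. If $\gamma$ does change, Lemma 5 shows that no later counterexample is thin. In all cases there are at most $T+1$ thin counterexamples, and $\gamma\ge\gamma_*$ throughout.

Call a trial *successful* if its unrounded points form an $\epsilon$-sample of $P$. By Lemma 1 we can ensure that this has probability at least $1-\epsilon$, whatever the past.

Consider a successful trial whose counterexample $(x,y)$ is not thin. The majority is wrong at $x$, and rounding changed each $\langle w_j,\tilde x\rangle$ by at most $\epsilon\gamma/D$. So fewer than half of the unrounded points satisfy $y\langle w,\tilde x\rangle>\epsilon\gamma/D$. This halfspace therefore contains at most a $\frac12+\epsilon$ fraction of $P$. By Lemma 6, the slab $|\langle w,\tilde x\rangle|\le\epsilon\gamma/D$ contains at most a $2\epsilon$ fraction. Hence the volume of $P$ is multiplied by at most $\frac12+3\epsilon$.

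No trial enlarges $P$, and $P$ always contains the cube $[-r,r]^D$ with $r=\epsilon\gamma_*/(D^2n)$. Thus the number of successful trials is at most

$$\frac{D\log(1/r)}{\log\frac2{1+6\epsilon}}+T+2 .$$

The expected number of all trials is at most $1/(1-\epsilon)$ times this. □

# 4 Hyperplanes Through Random Grid Points

In this section we show that few grid points are very close to the hyperplane through $d$ random grid points. We translate $X$ so that it is symmetric about the origin. Throughout, $\zeta$ is a uniform point of $X$, and $A$ is a $d\times d$ matrix whose rows are independent copies of $\zeta$.

## 4.1 Preliminaries

For $c\in\mathbb R^d$ put

$$Q(c,s)=\sup_t\Pr[|\langle c,\zeta\rangle-t|\le s],\qquad\psi(\theta)=\Big|\frac{\sin\pi n\theta}{n\sin\pi\theta}\Big|,\qquad\Phi_c(\theta)=\prod_i\psi(\theta c_i).$$

Since $\psi(\theta)=|Ee^{2\pi i\theta\zeta_1}|$, Lemma 2 gives $Q(c,s)\le Cs\int_0^{1/s}\Phi_c$. The function $\psi$ has period 1, is $\pi n$-Lipschitz, and satisfies

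$$\psi(\theta)\le(1+n^2\theta^2)^{-1/2}\qquad(|\theta|\le1/2).\tag{4.1}$$

For $n|\theta|\ge1$ this follows from $\psi(\theta)\le1/(2n|\theta|)$. For $n|\theta|\le1$ it follows from $\psi(\theta)=\prod_{j\ge1,\,n\nmid j}(1-n^2\theta^2/j^2)\le1-n^2\theta^2$.

By (4.1), $\int_0^1\psi\le C\ln n/n$, and $\int_0^1\psi^p\le C/(n\sqrt p)$ for $p\ge2$. Also $\int_0^1\psi^2=1/n$ and $\psi$ is not constant, so $\int_0^1\psi<n^{-1/2}$. Hence there is an absolute constant $0<\kappa<1/10$ with

$$\int_0^1\psi\le n^{-1/2-3\kappa}\qquad\text{for all }n\ge2.\tag{4.2}$$

Set

$$\lambda=d^{\kappa/200},\quad L=\lambda^5,\quad k=\lceil d^{0.9}\rceil,\quad\theta_1=\sqrt k/8,\quad\delta_0=n^{-(1/2+\kappa)(d-3)}.$$

**In Lemmas 8–18 we assume that $d$ exceeds an absolute constant and that $\ln n\le\lambda$.** All $o(\cdot)$ terms are uniform in such $n$. In particular $(nd)^k=e^{o(d)}$.

Call a $d\times d$ matrix *bounded* if its norm is at most $\lambda n\sqrt d$. Hoeffding's inequality and two $\frac14$-nets of the sphere give

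$$\Pr[A\text{ is not bounded}]\le81^de^{-\lambda^2d/2}\le n^{-3d}.\tag{4.3}$$

A vector is *sparse* if it has at most $k$ nonzero coordinates. A unit vector is *compressible* if it is within $1/(\lambda^2n)$ of a sparse vector, and *incompressible* otherwise. If $c$ is compressible and $A$ is bounded, then normalizing that sparse vector gives a sparse unit vector $v$ with

$$|A(c-v)|\le2\sqrt d/\lambda.\tag{4.4}$$

**Lemma 8.**

1. *If $\frac12\le|c|\le2$, then $\int_0^{\lambda^3}\Phi_c\le C\lambda^4/n$.*
2. *If, in addition, $c$ is at distance at least $1/(2\lambda^2n)$ from every sparse vector, then $\int_0^{\theta_1}\Phi_c\le C\lambda^4/n$.*
3. *There is an absolute constant $s_0>0$ such that $Q(c,s_0)\le1/n$ for every unit vector $c$.*

**Proof.** Ignore the zero coordinates and put $p_i=c_i^2/|c|^2$. The weighted AM–GM inequality gives $\Phi_c(\theta)\le\sum_ip_i\psi(\theta c_i)^{1/p_i}$. Therefore, for $R>0$,

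$$\int_0^R\Phi_c\le\sum_ip_i\,\frac{R|c_i|+1}{|c_i|}\int_0^1\psi^{1/p_i}\le\frac{C(R\|c\|_\infty+1)\ln n}{n|c|}.\tag{4.5}$$

The factor $\ln n$ can be omitted when all $p_i\le\frac12$. Part 1 follows.

For part 2, sort the coordinates by decreasing absolute value and let $\lambda^3\le\theta\le\theta_1$. For $i>k/2$ we have $\theta|c_i|<\frac12$, so (4.1) applies. If $n\theta|c_k|\ge1$, the indices $k/2<i\le k$ give $\Phi_c(\theta)\le2^{-k/4}$. Otherwise we use $1+z\ge2^z$ on $[0,1]$, and the indices $i>k$ give

$$\Phi_c(\theta)\le2^{-\frac12n^2\theta^2\sum_{i>k}c_i^2}\le2^{-\lambda^2/8}.$$

Both bounds are less than $1/(nd)$. So this range of $\theta$ contributes at most $1/n$.

For part 3, suppose first that some $|c_i|>2s_0$. Given the other coordinates of $\zeta$, at most one value of $\zeta_i$ puts $\langle c,\zeta\rangle$ in a given interval of length $2s_0$. If instead $\|c\|_\infty\le2s_0$, then Lemma 2 and (4.5) without the logarithm give $Q(c,s_0)\le Cs_0/n$. Take $s_0$ small. □

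For a unit vector $c$, the *threshold* $\tau(c)$ is the largest $\delta\in\{\delta_0,2\delta_0,4\delta_0,\ldots\}$ such that $Q(c,\delta)>L\delta/n$. If there is none, set $\tau(c)=0$. Lemmas 2 and 8(1) show that $\tau(c)<\lambda^{-3}$. By definition,

$$Q(c,s)\le\frac{2L}n\big(s+\tau(c)+\delta_0\big)\qquad(s\ge0).\tag{4.6}$$

## 4.2 Vectors Mapped into a Small Subspace

**Lemma 9.** *Let $Y\subseteq\mathbb R^d$ be a fixed subspace of dimension at most $k+2$. The probability that some sparse unit vector $v$ has $\mathrm{dist}(Av,Y)\le3\sqrt d/\lambda$ is at most $n^{-d}e^{o(d)}$.*

**Proof.** We always have $\|A\|\le nd$. Take a $1/(nd)$-net of the sparse unit vectors, and a $1$-net of the ball of radius $nd$ in $Y$. There are $e^{o(d)}$ pairs $(v',y)$ of net points, and the event implies $|Av'-y|\le4\sqrt d/\lambda$ for one of them.

For such a pair, at most $b=16d/(s_0\lambda)^2$ coordinates of $Av'-y$ exceed $s_0$ in absolute value. By Lemma 8(3) and independence of the rows, this has probability at most $d^bn^{-(d-b)}=n^{-d}e^{O(d/\lambda)}$. □

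To treat incompressible vectors, we first bound the high frequencies of $\Phi_c$ for a Gaussian vector $c$.

**Lemma 10.** *Let $g_4,\ldots,g_d$ be independent standard normal variables and let $\delta_0\le\delta\le1$. Put*

$$I=\int_{[\theta_1,1/\delta]}\ \prod_{i=4}^d\psi(\theta g_i/\sqrt d)\,d\theta .$$

*Then $\Pr[I\ge1/n]\le\delta^{-2}(\lambda^9n)^{-d}$.*

**Proof.** Let $q=\lfloor d^{1/3}\rfloor$ and $s_*=\theta_1/\sqrt d\ge d^{-0.05}/8$, and let $g$ be standard normal. Markov's inequality for $I^q$ gives

$$\Pr[I\ge1/n]\le(n\sqrt d)^q\int_{[s_*,1/\delta]^q}F(s)^{d-3}\,ds,\qquad F(s)=E\prod_{l=1}^q\psi(s_lg).\tag{4.7}$$

We bound $F$ in two ways. The density of $s_lg$ modulo 1 is at most $1+1/s_*$. So Hölder's inequality gives

$$F(s)\le\frac{Cd^{0.05}}{n\sqrt q}\le\frac{d^{-0.1}}n.\tag{4.8}$$

Next, by Jackson's theorem, $\psi$ is within $Cn/\Delta$ in the uniform norm of a trigonometric polynomial of degree $\Delta$. By (4.2) there is therefore a trigonometric polynomial $\Psi\ge\psi$ of degree $\Delta=O(n^2)$ whose mean is at most $\mu=n^{-1/2-2\kappa}$. Since $\Psi\ge0$, all its Fourier coefficients have modulus at most $\mu$.

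Call $J\subseteq\{1,\ldots,q\}$ *free* for $s$ if $|\sum_{l\in J}a_ls_l|\ge d$ for every nonzero $a\in\mathbb Z^J$ with $\|a\|_\infty\le\Delta$. For a free set of size $j$, expanding $\prod_{l\in J}\Psi(s_lg)$ gives

$$F(s)\le\mu^j\big(1+(2\Delta+1)^qe^{-2\pi^2d^2}\big)\le2\mu^j.\tag{4.9}$$

If $J$ is a maximal free set, then each $s_l$ with $l\notin J$ lies in one of at most $(2\Delta+1)^q$ intervals of length $2d$, determined by $(s_i)_{i\in J}$. Since $q^2\lambda=o(d)$, the points $s$ that have a maximal free set of size $j$ have measure at most $e^{o(d)}\delta^{-j}$. Thus (4.7) is at most

$$e^{o(d)}\,\delta^{-2}\max_{0\le j\le q}\ \delta^{2-j}\min\big(2\mu^j,\ d^{-0.1}/n\big)^{d-3}.$$

For $j\le2$ the term in the maximum is at most $(d^{-0.1}/n)^{d-3}$. For $j\ge3$ we use $\delta\ge\delta_0$ to bound it by

$$\Big(\frac1n\min\big(2n^{-\kappa j},\ n^jd^{-0.1}\big)\Big)^{d-3}.$$

Use the first entry when $n^j\ge d^{0.05}$, and the second otherwise. In every case the term is at most $(2\lambda^{-10}/n)^{d-3}$, and the lemma follows. □

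**Lemma 11.** *Let $Y$ be a fixed subspace of dimension $\ell\le3$, and let $\delta\in\{\delta_0,2\delta_0,\ldots\}$. Consider the event that $A$ is bounded and some incompressible $c$ has $Ac\in Y$ and $\tau(c)=\delta$.*

1. *Its probability is at most $\delta^{-\ell-2}(\lambda n)^{-d}$.*
2. *If we also require $c\perp\mathbf 1$, its probability is at most $\delta^{-\ell}(\lambda n)^{-d}$.*

**Proof.** We may assume $\delta<\lambda^{-3}$. The ball of radius $\lambda n\sqrt d$ in $Y$ has a $\delta$-net of size $e^{o(d)}\delta^{-\ell}$. Fix a net point $y$. We bound the probability $\pi_y$ that the event occurs with $|Ac-y|\le\delta$.

Put $\omega(c',t)=E_\zeta\exp(-|\langle c',\zeta\rangle-t|/\delta)$. Let $G$ be the deterministic set of vectors $c'$ such that

- (a) $\big||c'|-1\big|\le\delta$, and $c'$ is at distance at least $1/(2\lambda^2n)$ from every sparse vector;
- (b) $Q(c',2\delta)\ge L\delta/(2n)$;
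- (c) $\frac1d\sum_j\omega(c',y_j)\le36L\delta/n$;
- (d) in part 2 only, $|\sum_ic'_i|\le\sqrt d\,\delta$.

*Step 1: many perturbations of $c$ lie in $G$.* Suppose that the event occurs with the vector $c$. Let $h$ be uniform in the cube of half-side $\delta/(\lambda n\sqrt d)$ about $0$, and let $c'=c+h$. Since $|h|\le\delta/(\lambda n)$, conditions (a) and (d) hold. Also $\|Ac'-y\|_1\le2d\delta$.

For fixed $\zeta$, the variable $\langle h,\zeta\rangle$ has mean zero and variance at most $\delta^2/12$. So it exceeds $\delta$ in absolute value with probability at most $1/12$. Apply this to the points $\zeta$ that witness $Q(c,\delta)>L\delta/n$. By Markov's inequality, (b) fails with probability at most $1/6$.

Covering the line by intervals of length $2\delta$ and using the maximality of $\tau(c)$ gives, for every $t$,

$$\omega(c,t)\le2Q(c,\delta)\le2Q(c,2\delta)\le4L\delta/n.$$

Hoeffding's lemma gives $E_he^{|\langle h,\zeta\rangle|/\delta}\le3$. Hence $E_h\omega(c',t)\le12L\delta/n$, and (c) fails with probability at most $1/3$. So $c+h\in G$ for at least half of the cube.

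*Step 2: reduction to the measure of $G$.* By Step 1, on the event,

$$\int_Ge^{-\|Ac'-y\|_1/\delta}\,dc'\ \ge\ \frac12e^{-2d}\Big(\frac{2\delta}{\lambda n\sqrt d}\Big)^d .$$

The expectation of the left side is $\int_G\prod_j\omega(c',y_j)\,dc'$. By (c) and AM–GM, this is at most $(36L\delta/n)^d\,\mathrm{Vol}(G)$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. On $G$, the density of $g/\sqrt d$ is at least $(d/2\pi)^{d/2}e^{-2d}$. Markov's inequality now gives

$$\pi_y\le(C\lambda^6)^d\,\Pr[g/\sqrt d\in G].$$

*Step 3: the measure of $G$.* If $c'=g/\sqrt d\in G$, then (b) and Lemma 2 give $\int_0^{1/\delta}\Phi_{c'}\ge\lambda^5/(Cn)$. By (a) and Lemma 8(2), this forces $I\ge1/n$. Lemma 10 and the union bound over $y$ prove part 1.

In part 2, conditions (a) and (d) also require $||g|^2-d|\le3d\delta$ and $|\sum_ig_i|\le d\delta$. The variables

$$Z=g_1+g_2+g_3\qquad\text{and}\qquad g_1^2+g_2^2+g_3^2-Z^2/3$$

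are independent and have bounded densities; the second is chi-squared with two degrees of freedom. Given $g_4,\ldots,g_d$, the two requirements therefore hold with probability at most $Cd^2\delta^2$. Since $I$ depends only on $g_4,\ldots,g_d$, we gain this factor, and part 2 follows. □

Apply Lemma 11(1) with all $\delta>e^{-d}$ and add (4.3). For each fixed $Y$ of dimension at most 3, we get

$$\Pr\big[\text{some incompressible }c\text{ has }Ac\in Y\text{ and }\tau(c)>e^{-d}\big]\le n^{-d}e^{-d}.\tag{4.10}$$

From now on $x_1,\ldots,x_d$ are independent uniform points of $X$, and $M$ is the matrix with these columns. Both $M$ and $M^T$ are distributed as $A$.

**Corollary 12.** *With probability at least $1-2^{-d/2}$, every hyperplane $H$ through $x_1,\ldots,x_{d-2}$ satisfies*

$$\Pr_\zeta[\mathrm{dist}(\zeta,H)\le s]\le3Ls/n\qquad\text{for all }s\ge2^{-d/3}.$$

**Proof.** A unit normal $u$ of such a hyperplane has $M^Tu\in\mathrm{span}(\mathbf 1,e_{d-1},e_d)$. By (4.3), (4.4), Lemma 9 and (4.10), with the stated probability all these normals are incompressible and have threshold at most $e^{-d}$. Apply (4.6). □

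## 4.3 Nearly Dependent Points

**Lemma 13.** *The probability that $x_1,\ldots,x_d$ are distinct and some $k$ of them are affinely dependent is at most $n^{-d}(5/6)^de^{o(d)}$.*

**Proof.** We first show that $Q(c,0)\le5/(6n)$ if $c$ has at least three nonzero coordinates. By symmetry assume $c_1,c_2,c_3>0$, and fix $\zeta_4,\ldots,\zeta_d$. For each pair $(\zeta_2,\zeta_3)$, at most one value of $\zeta_1$ solves $\langle c,\zeta\rangle=t$. On a chain in the coordinatewise order, at most $n$ pairs have a solution. The $n\times n$ grid splits into chains of lengths $2n-1,2n-3,\ldots,1$. So at least $(n-1)+(n-3)+\cdots\ge n^2/6$ pairs have no solution.

A minimal affinely dependent set of distinct points has size $j\ge3$. Its dependence is unique up to scaling and has $j$ nonzero coefficients. It is determined by some $j-2$ rows of $M$ together with orthogonality to $\mathbf 1$. Each remaining row satisfies it independently with probability at most $5/(6n)$. There are at most $d^{2j}$ choices of the points and rows. Sum over $j\le k$. □

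Let

$$\sigma=\min\{|Mc|:\ |c|=1,\ c\perp\mathbf 1\}.$$

The distance from any $x_i$ to the affine hull of the other points is at least $\sigma$. The important feature of the next bound is that its second term is much smaller than $1/m$.

**Lemma 14.** *There is an absolute constant $\kappa'>0$ such that for all $r\ge0$,*

$$\Pr[x_1,\ldots,x_d\text{ are distinct and }\sigma\le r]\le d^5r^2+n^{-d}e^{-\kappa'd}.$$

**Proof.** We may assume $r\le1/d$. Let $V=\mathbf 1^\perp$. For each set $R$ of $d-2$ rows, choose a unit vector $c_R\in V$ orthogonal to them, as a function of these rows only.

We claim that $\sigma\le r$ implies $\|Mc_R\|_1\le dr$ for some $R$. If $M$ is not injective on $V$, choose $R$ with the same kernel in $V$ as $M$. Otherwise, take a vector attaining $\sigma$ and a coordinate $j$ at which its absolute value is at least $d^{-1/2}$. The minimum of $\|Mc\|_1$ on $\{c\in V:c_j=1\}$ is then at most $dr$. This function is piecewise linear and tends to infinity. So its minimum is attained at a point that is uniquely determined by the vanishing of some set $R$ of $d-2$ rows. That point has norm at least 1 and is a multiple of $c_R$. This proves the claim.

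**Case I: $c_R$ is incompressible.** The vector $Mc_R$ lies in a fixed coordinate plane. The threshold has $O(\lambda d)$ possible values. So Lemma 11(2) and (4.3) give

$$E\big[\tau(c_R)^2;\ c_R\text{ incompressible}\big]\le O(\lambda d)(\lambda n)^{-d}+n^{-3d}\le n^{-d}e^{-d}.$$

The two rows outside $R$ are independent of each other and of $c_R$. Apply (4.6) to both of them and sum over $R$. This case has probability at most

$$2L^2d^2\big(d^2r^2+\delta_0^2+n^{-d}e^{-d}\big).$$

Here $\delta_0^2\le n^{-d}2^{-\kappa d}$.

**Case II: $c=c_R$ is compressible.** By (4.3) and Lemma 13, we may assume that $M$ is bounded and that every $k$ of the points are affinely independent. Let $J$ be a set of $k$ indices such that $c$ is within $1/(\lambda^2n)$ of a vector supported on $J$. By (4.4), the following event occurs:

$$\mathcal N_J:\quad\text{some unit vector }v\text{ supported on }J\text{ has }|Mv|\le3\sqrt d/\lambda.$$

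It depends only on the columns in $J$, and $\Pr[\mathcal N_J]\le n^{-d}e^{o(d)}$ by Lemma 9. There are $e^{o(d)}$ choices of $J$.

Put $\beta=(2nd)^{-k}=e^{-o(d)}$. If $dr>\beta/4$, the union of the events $\mathcal N_J$ already has probability at most $r^2$. So assume $dr\le\beta/4$.

Let $\tilde M$ be $M$ with a row of ones added. Its submatrix $\tilde M_J$ of columns in $J$ has full column rank, and $2\tilde M_J$ is integral with norm at most $2nd$. The Gram determinant of $2\tilde M_J$ is at least 1, so the least singular value of $\tilde M_J$ is at least $\beta$. The restriction of $c$ to $J$ has norm at least $\frac12$, while $|\tilde Mc|=|Mc|\le\beta/4$. Hence some $i\notin J$ has $|c_i|\ge\beta/(4nd^2)$. The point $x_i$ is then within $4nd^3r/\beta=e^{o(d)}r$ of the affine hull of the others.

Fix $J$ and $i$. As a function of the points other than $x_i$, choose a hyperplane through them, with unit normal $u$. Then $M^Tu\in\mathrm{span}(\mathbf 1,e_i)$. There are three possibilities.

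- *$u$ is compressible.* By (4.4), the event of Lemma 9 occurs for $M^T$ and $Y=\mathrm{span}(\mathbf 1,\ e_j:j\in J\cup\{i\})$. That event does not depend on the columns in $J$. Its intersection with $\mathcal N_J$ therefore has probability at most $n^{-2d}e^{o(d)}$.
- *$u$ is incompressible and $\tau(u)>e^{-d}$.* By (4.10), this has probability at most $n^{-d}e^{-d}$.
- *$\tau(u)\le e^{-d}$.* Condition on all points except $x_i$; this determines $u$ and $\mathcal N_J$. By (4.6), the contribution is at most $n^{-d}e^{o(d)}(r+e^{-d}+\delta_0)$.

Sum over $J$ and $i$, and use $n^{-d}e^{o(d)}r\le r^2+n^{-2d}e^{o(d)}$. Case II has probability at most $r^2+n^{-d}e^{-\Omega(d)}$. Since $2L^2d^4+1\le d^5$, the lemma follows. □

## 4.4 Grid Points Near the Hyperplane

If $x_1,\ldots,x_d$ are affinely independent, let $H$ be their affine hull and $F$ the affine hull of $x_1,\ldots,x_{d-2}$. Define

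$$N=\big|\{x\in X\setminus F:\ \mathrm{dist}(x,H)\le\mathrm{dist}(x,F)/m\}\big| .$$

If the points are affinely dependent, set $N=0$.

**Lemma 15.** $E\min(N,d^2)=O(d^{0.6}\log d)$.

**Proof.** Put $\Lambda=d^{0.6}$. It suffices to prove

$$\Pr[N\ge200\Lambda t]\le C/t\qquad(1\le t\le d^2).\tag{4.11}$$

Call $(x_1,\ldots,x_{d-2})$ *regular* if these points are affinely independent and satisfy the conclusion of Corollary 12. Tuples that are not regular contribute at most $2^{-d/2}$ to (4.11).

Fix a regular tuple, and let $W$ be the three-dimensional space orthogonal to $F$. For $x\in X\setminus F$, let $p_x$ be the projection of $x-x_1$ onto $W$, and let $v_x=p_x/|p_x|$. Then $|p_x|=\mathrm{dist}(x,F)\le n\sqrt d$. The hyperplane through $F$ with unit normal $u\in W$ is at distance $|\langle u,p_x\rangle|$ from $x$. For $g\in W$ and $a>0$ put

$$\rho_a(g)=\frac1{ma}\sum_{x\in X\setminus F}\exp\Big(-\frac{\langle g,v_x\rangle^2}{2a^2}\Big).$$

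We compare the fine scale $\delta=t/m$ with the coarse scale $\eta=n^{-2}d^{-8}\ge\delta$.

*The coarse scale.* Let $|g|\ge1$ and $j\ge1$. By regularity, at most $3L\sqrt d\,j\eta\,m$ points satisfy $|\langle g,v_x\rangle|\le j\eta$. Hence

$$\rho_\eta(g)\le3L\sqrt d\sum_{j\ge1}je^{-(j-1)^2/2}\le\Lambda.\tag{4.12}$$

*The difference of the scales.* Let $g$ be standard Gaussian in $W$, and let $s_{yz}$ be the sine of the angle between $v_y$ and $v_z$. The Gaussian integral formula gives

$$E_g\,\rho_a\rho_b=\frac1{m^2}\sum_{y,z\in X\setminus F}\big(a^2+b^2+a^2b^2+s_{yz}^2\big)^{-1/2}.$$

Each summand decreases in $a$ and in $b$. So the summand of $E_g(\rho_\delta-\rho_\eta)^2$ for a pair with $s_{yz}=s$ is at most

$$(2\delta^2+\delta^4+s^2)^{-1/2}-(\delta^2+\eta^2+\delta^2\eta^2+s^2)^{-1/2}\le\min\Big(\frac1\delta,\ \frac1s,\ \frac{3\eta^2}{2s^3}\Big).$$

Now take $y=x_{d-1}$ and $z=x_d$. If $y\ne z$ and both lie outside $F$, then all $d$ points are distinct and $\sigma\le s_{yz}|p_z|\le s_{yz}n\sqrt d$. By Lemma 14, and since $\Pr[y=z]=1/m$,

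$$\Pr[\text{regular},\ y,z\notin F,\ s_{yz}\le r]\le\frac2m+n^2d^6r^2 .$$

The bound on the summand is nonincreasing in $s$. Integrating it against this estimate gives

$$E\big[E_g(\rho_\delta-\rho_\eta)^2;\ \text{regular}\big]\le\frac2{m\delta}+5n^2d^6\eta\le\frac7t.\tag{4.13}$$

*Rich pairs.* Call a pair $(y,z)$ *rich* if $v_y,v_z$ are not parallel and their unit normal $u\in W$ satisfies $|\langle u,v_x\rangle|\le\delta$ for at least $200\Lambda t$ points $x$. If $N\ge200\Lambda t$, then $(x_{d-1},x_d)$ is rich.

For a rich pair, consider the cylinder

$$\{au+v:\ 1\le a\le2,\ v\in W,\ v\perp u,\ |v|\le\delta\}.$$

Its Gaussian measure is at least $\delta^2/C$. On it we have $|g|\ge1$ and $\rho_\delta(g)\ge200e^{-9/2}\Lambda\ge2\Lambda$. Also, on it the $(y,z)$ term of $\rho_\delta^2$ is at least $e^{-1}/(m\delta)^2$.

Let $\Omega=\{g:|g|\ge1,\ \rho_\delta(g)\ge2\Lambda\}$. Summing over the rich pairs and then using (4.12), we obtain

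$$\frac{\text{number of rich pairs}}{m^2}\le C\,E_g[\rho_\delta^2;\Omega]\le4C\,E_g(\rho_\delta-\rho_\eta)^2 .$$

Together with (4.13), this proves (4.11). □

Call a set $B$ of $d$ grid points *good* if it is affinely independent and at most $T=d^{1.9}$ grid points lie within distance $d^{-4}/m$ of its affine hull $H_B$.

**Lemma 16.** *All but an $O(d^{-1/4})$ fraction of the $d$-subsets of $X$ are good.*

**Proof.** By Lemma 14, with probability $1-O(1/d)$ the points $x_1,\ldots,x_d$ are distinct and $\sigma>d^{-3}$. Assume this. Define $F_i$ and $N_i$ in the same way as $F$ and $N$, omitting $x_i$ and $x_{i+1}$ (indices modulo $d$) instead of the last two points.

Suppose that $\mathrm{dist}(x,H)\le d^{-4}/m$. Write the projection of $x$ onto $H$ as $x'=\sum_ia_ix_i$ with $\sum_ia_i=1$. Then $|a_i|\ge1/d$ for some $i$. The difference between $x'$ and any point of $F_i$ has the form $Mc$ with $c\perp\mathbf 1$ and $c_i=a_i$. Therefore

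$$\mathrm{dist}(x,F_i)\ge\mathrm{dist}(x',F_i)\ge\sigma/d>d^{-4},$$

and $x$ is counted by $N_i$. So the number of such points $x$ is at most $\sum_iN_i$. Since $T<d^2$, Lemma 15 and Markov's inequality give

$$\Pr\Big[\sum_iN_i>T\Big]\le\frac dT\,E\min(N,d^2)=O(d^{-0.3}\log d).$$

Finally, conditioned on being distinct, the points form a uniform $d$-subset of $X$. □

# 5 Learning Almost All Halfspaces

In this section we transfer Lemma 16 to halfspaces and prove Theorem 4. We return to the original coordinates.

Every halfspace is represented by a vector $w$ with $\langle w,\tilde x\rangle\ne0$ on $X$. So the elements of $\mathrm{HS}_n^d$ correspond bijectively to the chambers of the $m$ hyperplanes $\tilde x^\perp$ in $\mathbb R^D$. For an affinely independent $d$-set $B$, let $B^\perp$ be the line orthogonal to all $\tilde x$ with $x\in B$.

We first count the chambers by averaging over orderings, as in [I20].

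**Lemma 17.** $|\mathrm{HS}_n^d|\ge(2-o(1))\binom md$.

**Proof.** Call a $d$-set $B$ *clean* if it is affinely independent and no grid point outside $B$ lies in the affine hull of $d-1$ points of $B$. Lemma 14 with $r=0$, and a union bound over the $m$ choices of that point and the $d$ subsets, shows that a $1-o(1)$ fraction of the $d$-sets are clean.

If $B=\{x_1,\ldots,x_d\}$ is clean, then $N$ counts every grid point of $H_B\setminus B$. Hence

$$\frac d{|H_B\cap X|}\ge1-\frac{\min(N,d^2)}d .$$

By Lemma 15, the sum of the left side over all clean $B$ is at least $(1-o(1))\binom md$.

Order $X$ uniformly at random, and let $x_0$ be its first point. If $B$ is clean and $x$ is a grid point of $H_B\setminus B$, then the only minimal dependent subset of $B\cup\{x\}$ is the whole set. So $B$ contains no broken circuit exactly when the first point of $H_B\cap X$ lies in $B$. This has probability $d/|H_B\cap X|$.

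No broken circuit contains $x_0$. So if, in addition, $x_0\notin B$, then $B\cup\{x_0\}$ is a second set without broken circuits. All these sets are distinct. Lemma 3(2) now gives

$$|\mathrm{HS}_n^d|\ge2\sum_{B\text{ clean}}\Big(\frac d{|H_B\cap X|}-\frac dm\Big)\ge(2-o(1))\binom md.\qquad\square$$

**Lemma 18.** *All but an $O(d^{-1/4})$ fraction of $\mathrm{HS}_n^d$ has margin $\gamma_1$ with $T$ exceptions.*

**Proof.** Choose a generic linear function $\varphi$ on $\mathbb R^D$; in particular, it vanishes on none of the lines $B^\perp$. By Lemma 3(1), at most $O(d/m)\binom md$ chambers meet $\ker\varphi$.

The closure of each other chamber is a pointed cone whose extreme rays lie on lines $B^\perp$. So it meets one of the two affine spaces $\{\varphi=\pm1\}$ in a bounded cell. In each of these spaces we assign to the bounded cells distinct affinely independent $d$-sets $B$, such that $B^\perp$ meets the closure of the cell.

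To do so, translate each hyperplane by a small generic amount. Every bounded cell survives as a bounded cell, and every vertex now lies on exactly $d$ hyperplanes. Assign to a cell the $d$ hyperplanes through its lowest vertex in a generic direction. Only one of the $2^d$ cells at a vertex has that vertex as its lowest point, so the assignment is injective. Now let the translations tend to zero along a sequence on which the assignment is constant. The assigned vertex converges to a point of $B^\perp$ in the closure of the original cell.

Each $B$ is thus used at most twice. By Lemmas 16 and 17, all but an $O(d^{-1/4})$ fraction of the chambers are assigned a good set $B$.

The closure of such a chamber contains a vector $w=(w_0,u)\in B^\perp$ with $|u|=1$. For this vector $|\langle w,\tilde x\rangle|=\mathrm{dist}(x,H_B)$ and $|w_0|\le n\sqrt d$. Since $d^{-4}/(mn\sqrt d)\ge\gamma_1$, the vector $w/(n\sqrt d)$ satisfies Definition 1 with $\gamma=\gamma_1$. □

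**Proof of Theorem 4.** The theorem concerns all $n,d\ge2$, so we drop the standing assumption of Section 4. Since $\epsilon\ge1/(8d)$,

$$D\log\frac{D^2n}{\epsilon\gamma_1}=d^2\log n+O(d\log(nd)).$$

Replacing $\gamma_1$ by $\gamma_2$ adds $\frac12D^2\log D$. Also $d\log n=O(\epsilon d^2\log n)$. Lemma 7 therefore gives part 1. The running time is polynomial in expectation, because the number of successful trials is polynomially bounded and each trial succeeds with conditional probability at least $7/8$.

For part 2 take $\alpha=\kappa/400$. For bounded $d$ there is nothing to prove, so let $d$ be large.

If $\ln n\le\lambda$, let $\mathcal G$ be the set of halfspaces that have margin $\gamma_1$ with $T$ exceptions. By Lemma 18 it has the required size. By Lemma 7, each target in $\mathcal G$ costs at most

$$(1+O(\epsilon))\,d^2\log n+O(d^{1.9})$$

expected queries.

If $\ln n>\lambda$, then $\log d=O(d^{-\alpha}\log n)$. In this case part 1 gives the bound with $\mathcal G=\mathrm{HS}_n^d$. □

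# 6 Open Problems

We have shown that a polynomial time learner attains the Halving bound on all but an $O(d^{-1/4})$ fraction of the halfspaces. We leave the following questions.

1. Can the exceptional fraction be made exponentially small in $d$?
2. Can the exceptions in Lemma 18 be avoided? That is, does almost every halfspace have integer weights of size $n^{(1+o(1))d}$?
3. Can a polynomial time learner whose hypotheses are single halfspaces learn almost every target with $O(d^2\log n)$ queries?
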